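# NASH EQUILIBRIUM TRACKING WITHOUT MONOTONICITY: A NEARLY EXPONENTIAL LOWER BOUND FOR DETERMINISTIC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

Under a cocoercivity assumption, Ma, Yang and Chen obtained an $O(h)$ error bound for distributed tracking of a time-varying Nash equilibrium, where $h$ is the sampling interval. We ask what remains when cocoercivity is replaced by well-posedness: the pseudo-gradient is bi-Lipschitz with condition number $\kappa$, and Lipschitz in time. For $N$ players with scalar actions and strongly convex own costs, exhaustive search retains the order $O(h)$, with a normalized constant of at most $12(4\kappa+1)^N$. We prove that this dependence on $N$ is close to necessary for deterministic algorithms that evaluate only the current costs, in a bounded number of parallel rounds per sample. For every $\varepsilon\in(0,1)$, large $N$ and $\kappa\ge N^{C/\varepsilon}$, the constant is at least $2^{N^{1-\varepsilon}}$. For $\kappa\ge N^{C\log N}$ it is at least $2^{N/(C\log N)}$. These bounds allow unrestricted communication, exact derivatives and a known initial equilibrium. The hard games are smooth, but they depend on $h$ and their higher derivatives are not uniformly bounded.

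*Keywords:* game theory, time-varying Nash equilibrium, lower bound, bi-Lipschitz map, online embedding

*Classification:* 90C33, 68W15, 68Q17

## 1. INTRODUCTION

When the costs in a non-cooperative game change over time, the players must follow a moving Nash equilibrium (NE) with limited work per sample. A natural method is to take one step of a static solver at each sampling instant. Ling and Ribeiro [13] analyzed the alternating direction method of multipliers (ADMM) in this way for distributed optimization. Ma, Yang and Chen [14] carried the approach over to games and obtained an asymptotic error of order $h$.

The analysis in [14] has two ingredients. The NE moves by $O(h)$ between samples, and one ADMM step is a contraction. The first ingredient only needs a well-posed equilibrium. The second uses a cocoercivity assumption, which is much stronger. This raises the question of whether some other algorithm gives a comparable guarantee from well-posedness alone.

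Existing tracking results do not settle it. Prediction-correction and Newton methods [5, 9, 21] achieve higher orders in $h$, in some cases without monotonicity, but they use bounds on higher derivatives or on the smoothness of the trajectory. Lower bounds for tracking appear in [6, 15]. For strongly convex optimization, the bound of Madden, Becker and Dall'Anese [15] is of order $\sqrt\kappa$ times the drift per sample.

The closest earlier hardness results concern static problems. Exponentially many evaluations are needed for Brouwer fixed points [7, 20] and for local decrease of nonsmooth functions [12]. Those problems carry no promise of a bi-Lipschitz map. Lower bounds for Gauss–Newton methods on smooth systems are given in [23]. A tracking lower bound has a further difficulty. To produce an error of $2^m$ times the drift, the construction must withstand at least $2^m$ evaluations over a range of distances of ratio $2^m$.

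Our idea is to give answers that stay far from zero while approximately preserving all distances between the queries. Such answers extend to a well-posed game. Treating each distance scale separately would take about $m^2$ players. We reduce this to $m^{1+\varepsilon}$ by periodically merging the coarser scales into one map whose values locally span few dimensions.

The paper makes the following contributions.

- We show by exhaustive search that the order $O(h)$ is attainable for all well-posed games, in the sense of Assumptions 2–3 below, on every connected graph.

- We prove the lower bound $2^{N^{1-\varepsilon}}$ on the tracking constant for large $N$ and $\kappa\ge N^{C/\varepsilon}$. It applies to all deterministic algorithms that evaluate the current costs in a bounded number of parallel rounds per sample, including the ADMM of [14]. We know of no earlier tracking bound for this class with an exponent close to $N$.

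- For these algorithms, we determine the logarithm of the best constant up to a factor $N^{o(1)}$ whenever $N^{\omega(1)}\le\kappa\le\exp(N^{o(1)})$.

Several tools are borrowed. Summing maps over scales goes back to Assouad [1], and Naor and Neiman [18] let all scales share coordinates in the offline setting. Online embeddings are studied in [3, 19]. We also use the dyadic rebuilding of Bentley and Saxe [2], the random shifts of Miller, Peng and Xu [17], Klee's extension by two shears [11], and imitation games [16].

Section 2 formulates the problem. Section 3 proves the two bounds, apart from one lemma. Section 4 concludes, and the Appendix proves that lemma.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Basic notations and notions

We write $\|\cdot\|$ for the Euclidean norm, $P_E$ for the orthogonal projection onto a subspace $E$, and $\operatorname{Lip}$ for a Lipschitz constant. Logarithms are binary. The letter $C$ denotes a large absolute constant, which may change between occurrences. We use three standard facts.

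**(F1)** A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant [10].

**(F2)** For any $M\ge2$ vectors in a Hilbert space and any $d\ge C\log M$, some linear map into $\mathbb R^d$ multiplies each of their norms by a factor in $[1/2,2]$. If the vectors lie in $\mathbb R^n$ and $n\ge C\log M$, there is a subspace $E$ such that both $P_E$ and $P_{E^\perp}$ retain at least half of each norm. Both statements follow from the random projection estimate of [8].

**(F3)** Let $R$ be a $d\times p$ matrix with independent uniform entries $\pm d^{-1/2}$, and let $V\subset\mathbb R^d$ be a fixed subspace. If $d\ge C(p+\dim V)$, then with probability at least $1-4e^{-d/C}$,
$$\operatorname{dist}(R\zeta,V)\ge\tfrac12\|\zeta\|\quad\text{for all }\zeta\in\mathbb R^p.$$

To see (F3), note that the least singular value of $R$ is at least $3/4$ with probability $1-2e^{-d/C}$ [22, Theorem 5.39]. For unit vectors $v,\zeta$, Hoeffding's inequality gives $\Pr(|v^TR\zeta|>1/8)\le2e^{-d/128}$. A union bound over $1/4$-nets, with at most $9^{p+\dim V}$ pairs, then gives $\|P_VR\|\le1/4$.

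### 2.2. Graph theory

The players are the vertices of a communication graph $\mathcal G$ of diameter $D$.

**Assumption 1.** $\mathcal G$ is a connected undirected graph.

Our upper bound uses one exchange between neighbors per sample. Our lower bound lets the players pool their information instantly.

### 2.3. Problem formulations

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R$ and has cost $f_i^t(x_i,x_{-i})$ at time $t\ge0$. The pseudo-gradient is $F^t(x)=[\nabla_if_i^t(x)]_{i=1}^N$.

**Assumption 2.** Each $f_i^t(\cdot,x_{-i})$ is differentiable and $\mu$-strongly convex.

**Assumption 3.** For all $x,x'\in\mathbb R^N$ and $t,t'\ge0$,
$$\mu\|x-x'\|\le\|F^t(x)-F^t(x')\|\le\kappa\mu\|x-x'\|,\qquad \|F^t(x)-F^{t'}(x)\|\le c_0|t-t'|.$$

The image of $F^t$ is closed, and it is open by invariance of domain. Hence $F^t$ has exactly one zero, which is the unique NE $x^*(t)$. Moreover,
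$$\|x-x^*(t)\|\le\|F^t(x)\|/\mu,\qquad\|x^*(t)-x^*(t')\|\le c_0|t-t'|/\mu.\tag{1}$$

The first part of Assumption 3 holds for every $\mu$-strongly monotone game with a $\kappa\mu$-Lipschitz pseudo-gradient. This includes the games that satisfy the assumptions of [14]. Indeed, apply the cocoercivity inequality (37) of [14] to two stacked estimates with the same true actions. It shows that $\nabla_if_i^t$ does not depend on $x_{-i}$; compare [4]. Strong convexity then gives strong monotonicity, and cocoercivity gives a Lipschitz bound.

Let $t_k=kh$. An *evaluation* by player $i$ at sample $k$ specifies $x_{-i}$ and returns the function $f_i^{t_k}(\cdot,x_{-i})$. It may also return all partial derivatives of $(x,t)\mapsto f_i^t(x)$ along this line. Earlier replies may be stored, but earlier costs cannot be evaluated again.

A *$q$-round algorithm* makes $q$ successive rounds of parallel evaluations at each sample and then plays $x(t_k)$. All its choices are deterministic functions of the preceding replies. Computation and memory are unrestricted. The ADMM of [14] is a one-round algorithm with one evaluation per player.

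The *tracking constant* is
$$\Gamma_q=\inf_{\text{algorithms}}\ \sup_{\text{games}}\ \frac{\mu}{c_0h}\limsup_{k\to\infty}\|x(t_k)-x^*(t_k)\|.$$
The infimum is over $q$-round algorithms with at most one evaluation per player per round. The supremum is over games satisfying Assumptions 2–3.

## 3. MAIN RESULT

### 3.1. Algorithm design

Let $\mathcal P$ be a $1/(2\kappa)$-net of the unit ball of $\mathbb R^N$ with $|\mathcal P|\le(4\kappa+1)^N$. Divide the samples into phases of length $S=|\mathcal P|+D$.

**Algorithm 3.1** Distributed exhaustive search

**Initialization:** In the first phase, play $\hat x=0$, evaluate $F^0(0)$, relay its entries to all players, and set $\varrho=\|F^0(0)\|$.

1. **For** each later phase **do**
2. Play $\hat x$ throughout the phase.
3. Evaluate the current pseudo-gradient at the points $\hat x+(\varrho/\mu)p$, $p\in\mathcal P$, one point per sample. Relay all entries through $\mathcal G$.
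4. At the end of the phase, replace $\hat x$ by the point with the smallest measured norm, and replace $\varrho$ by that norm.
5. **End**

**Proposition 3.1.** Under Assumptions 1–3, Algorithm 3.1 has asymptotic error at most $6Sc_0h/\mu$. In particular, $\Gamma_q\le12(4\kappa+1)^N$.

*Proof.* Suppose $\varrho$ was measured at time $t'$ in the preceding phase. By (1), some trial point lies within $\varrho/(2\kappa\mu)$ of $x^*(t')$. Its measured norm is at most $\varrho/2+2Sc_0h$, so $\limsup\varrho\le4Sc_0h$. By (1) again, the error during the phase is at most $(\varrho+2Sc_0h)/\mu$. □

### 3.2. Lower bound analysis

We first consider an auxiliary problem. For an integer $\ell$, put
$$T=2^\ell,\qquad b(k)=\operatorname{dist}(k,2T\mathbb Z).$$
An *episode* consists of the samples $k=1,\dots,2T-1$, each with $Q$ rounds. In each round a *questioner* announces at most $T$ points $y\in\mathbb R^n$, as a deterministic function of the earlier answers. We call $w=(y,k)\in\mathbb R^{n+1}$ a *query*. It receives an answer $Y(w)\in\mathbb R^n$ before the next round, and we write $e(w)=Y(w)-y$.

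**Lemma 3.2.** Let $\ell,Q,J,n$ be positive integers with $\ell\ge C$, $Q\le\ell$ and $n\ge C\ell(Q+J\ell^{1/J})$. Put $\Lambda=\ell^{CJ}$. Every questioner can be answered so that all queries $w=(y,k)$ and $w'=(y',k')$ satisfy
$$\|e(w)\|\le\Lambda b(k),\qquad\|e(w)-e(w')\|\le\Lambda\|w-w'\|,\tag{2}$$
$$\|Y(w)-Y(w')\|\ge\Lambda^{-1}\min\{\|w-w'\|,b(k),b(k')\},\tag{3}$$
$$\|Y(w)\|\ge\Lambda^{-1}b(k).\tag{4}$$

*Proof.* See the Appendix. □

Next we show that these answers come from a slowly varying family of bi-Lipschitz maps.

**Lemma 3.3.** For the answers in Lemma 3.2, there is a smooth map $(y,t)\mapsto G^t(y)$ on $\mathbb R^n\times[0,2T]$ with the following properties, where $\Lambda_1=C\Lambda^3$.

1. It is $\Lambda_1$-Lipschitz, and each $G^t$ is a bijection of $\mathbb R^n$ with a $\Lambda_1$-Lipschitz inverse.
2. $G^t$ is the identity for $t$ near $0$ and near $2T$.
3. For every query $w$, we have $G^t(y)=y+e(w)$ for all $(y,t)$ near $w$.

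*Proof.* Let $\Delta$ denote differences between two queries, and put $b=\min\{b(k),b(k')\}$. If $\|\Delta w\|\le b$, then (3) gives $\|\Delta y\|\le\Lambda\|\Delta Y\|$. Otherwise $b\le\Lambda\|\Delta Y\|$, and (2) gives $\|\Delta y\|\le\|\Delta Y\|+\Lambda(2b+|\Delta k|)$. In both cases,
$$\|\Delta y\|\le3\Lambda^2(\|\Delta Y\|+|\Delta k|).\tag{5}$$

There are at most $T^3$ queries. By (F2), some subspace $E$ satisfies $\|P_E\Delta y\|\ge\|\Delta y\|/2$ and $\|P_{E^\perp}\Delta Y\|\ge\|\Delta Y\|/2$ for all pairs. Prescribe
$$\phi_1(P_Ey,k)=P_{E^\perp}e(w),\qquad\phi_2(P_{E^\perp}Y(w),k)=P_Ee(w),$$
and set both maps to zero for $t\le1/2$ and for $t\ge2T-1/2$. By (2) and (5) they are well defined, with Lipschitz constants $C\Lambda$ and $C\Lambda^2$, respectively.

Extend each map as a constant to sufficiently small balls around its finitely many data points. This at most doubles its Lipschitz constant. Apply (F1), and mollify at a still smaller radius. We obtain smooth maps $\phi_1:E\times\mathbb R\to E^\perp$ and $\phi_2:E^\perp\times\mathbb R\to E$ that keep the prescribed values near the data. Define
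$$\tilde y=y+\phi_1(P_Ey,t),\qquad G^t(y)=\tilde y+\phi_2(P_{E^\perp}\tilde y,t).$$
Each of these two shears is inverted by changing a sign, which gives property 1. Property 2 is immediate. At a query we have $\tilde y=P_Ey+P_{E^\perp}Y(w)$, which gives property 3. □

We can now prove the main theorem.

**Theorem 3.4.** There is an absolute constant $C$ with the following property. Let $m\ge2$, $1\le q\le m$ and $1\le J\le\log m$ be integers, and suppose that
$$N\ge Cm\,(q+Jm^{1/J}),\qquad\kappa\ge m^{CJ}.\tag{6}$$
Fix $\mu,c_0,h>0$ and a deterministic $q$-round algorithm with at most $2^m$ evaluations per player per round. Then some game with smooth costs satisfies Assumptions 2–3 and
$$\limsup_{k\to\infty}\|x(t_k)-x^*(t_k)\|\ge2^m\,\frac{c_0h}{\mu}.\tag{7}$$
Its costs at $t=0$ do not depend on the algorithm, and $x^*(0)=0$. In addition,
$$\|x(t_k)-x^*(t_k)\|\ge m^{-CJ}\,\frac{c_0t_k}{\mu}\quad\text{for }0\le k\le2^m.\tag{8}$$

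*Proof.* Let $\ell$ be a sufficiently large constant multiple of $m$, let $Q=q+1$, and take the smallest $n$ allowed in Lemma 3.2. Then $n2^m\le T$. By (6), we have $N\ge2n$ and $\kappa\ge9\Lambda_1^2$.

*The game.* Suppose for now that $G^t$, $t\ge0$, has property 1 of Lemma 3.3. Put
$$\theta=\frac{c_0h}{3\mu\Lambda_1^2},\qquad\hat G^t(u)=\Lambda_1\theta\,G^{t/h}(u/\theta).$$
The map $\hat G^t$ multiplies distances by factors in $[1,\Lambda_1^2]$. Let $u,v\in\mathbb R^n$ be the actions of the first two groups of $n$ players, and define
$$f_i^t=\tfrac{3\mu}2(u_i-v_i)^2,\qquad f_{n+i}^t=\tfrac{3\mu}2\big(v_i-u_i+\hat G_i^t(u)\big)^2,\qquad1\le i\le n.$$
Each remaining player has cost $\frac{3\mu}2x_i^2$. Assumption 2 clearly holds.

The first two blocks of $F^t/(3\mu)$ are $A_1=u-v$ and $A_2=v-u+\hat G^t(u)$. Their sum is $\hat G^t(u)$, so differences at a fixed time satisfy
$$\|\Delta u\|\le\|\Delta A_1\|+\|\Delta A_2\|,\qquad\|\Delta v\|\le2\|\Delta A_1\|+\|\Delta A_2\|.$$
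Hence $\|\Delta u\|^2+\|\Delta v\|^2\le7(\|\Delta A_1\|^2+\|\Delta A_2\|^2)$, which gives $\|\Delta F^t\|\ge\mu\|\Delta x\|$. The Lipschitz constant of $F^t$ is at most $3\mu(2+\Lambda_1^2)\le\kappa\mu$. Its Lipschitz constant in time is at most $3\mu\Lambda_1^2\theta/h=c_0$. Thus Assumption 3 holds.

*The choice of $G$.* We simulate the algorithm one episode at a time, shifting the sample index by multiples of $2T$. At samples divisible by $2T$, we reply as if $G$ were the identity at all nearby times.

Within an episode, an evaluation by player $n+i$ becomes the query $w=(u/\theta,k)$. We reply as if $G^t(y)=y+e(w)$ near $w$. This determines the whole reply, including all derivatives. Evaluations by the other players do not involve $G$. In the extra round of each sample, we query $u(t_k)/\theta$, where $u(t_k)$ is the first block of the played action.

Given the earlier episodes, this defines a questioner. Answer it by Lemma 3.2 and define $G$ on the episode by Lemma 3.3. By property 2, the episodes join into one smooth family with property 1. By property 3 and induction over the rounds, the run on the resulting game equals the simulated run.

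*The error.* At the NE we have $\hat G^t(u^*(t))=0$. Therefore (4) gives
$$\|x(t_k)-x^*(t_k)\|\ge\frac{\theta}{\Lambda_1}\big\|G^k(u(t_k)/\theta)\big\|\ge\frac{b(k)}{3\Lambda\Lambda_1^3}\,\frac{c_0h}\mu.$$
Since $3\Lambda\Lambda_1^3\le\ell^{CJ}$, this proves (8). Since $J\le\log\ell$, our choice of $\ell$ also gives $\ell^{CJ}\le2^{\ell-m}$. Finally, $b(k)=2^\ell$ for infinitely many $k$, and (7) follows. □

**Corollary 3.5.** Fix $q\ge1$ and $\varepsilon\in(0,1)$. For all sufficiently large $N$:

1. if $\kappa\ge N^{C/\varepsilon}$, then $\Gamma_q\ge2^{N^{1-\varepsilon}}$;
2. if $\kappa\ge N^{C\log N}$, then $\Gamma_q\ge2^{N/(C\log N)}$.

Consequently, $\log\Gamma_q=N^{1+o(1)}$ whenever $N^{\omega(1)}\le\kappa\le\exp(N^{o(1)})$.

*Proof.* For the first claim, take $J=\lceil1/\varepsilon\rceil$ and $m=\lceil N^{1-\varepsilon}\rceil$, so that $m^{1+1/J}=O(N^{1-\varepsilon^2})$. For the second, take $m=\lceil N/(C\log N)\rceil$ and $J=\lfloor\log m\rfloor$, so that $m^{1/J}\le4$. In both cases (6) holds. The last claim follows from the first and Proposition 3.1. □

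**Remark 3.6.** By (1), players who stay at $x^*(0)$ have error at most $c_0t_k/\mu$. Inequality (8) says that during the first $2^m$ samples, no algorithm in Theorem 3.4 improves this guarantee by more than a factor $m^{CJ}$.

Strongly monotone games behave very differently. A gradient step of size $1/(\kappa^2\mu)$ contracts by $(1-\kappa^{-2})^{1/2}$, so with pooled information their tracking constant is at most $2\kappa^2$. At $\kappa=N^{C/\varepsilon}$, dropping monotonicity therefore changes the constant from polynomial in $N$ to at least $2^{N^{1-\varepsilon}}$.

## 4. CONCLUSION

The order $O(h)$ obtained in [14] is attainable for all games satisfying Assumptions 2–3. For the deterministic algorithms considered here and sufficiently large polynomial $\kappa$, however, the constant must be nearly exponential in the number of players. Our lower bound does not cover randomized algorithms, renewed evaluation of old costs, or games with uniformly bounded higher derivatives. It also does not determine the exponent when $\kappa$ is constant or a fixed power of $N$.

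## 5. APPENDIX

We prove Lemma 3.2 in five steps. Repeated queries are answered from memory, so each query belongs to one round. Number the rounds of the episode consecutively from $0$. There are fewer than $T^2$ rounds. A query is indexed by its round and its position in that round, so there are at most $T^3$ indices. Ties are broken by index.

The answers will be
$$Y(w)=y+\Phi(w)+W(w),\tag{9}$$
where $\Phi$ and $W$ use disjoint blocks of coordinates. The map $\Phi$ is random and handles distances of at least $1$. The map $W$ is a deterministic function of the queries announced so far and handles smaller distances. We show that (2)–(4) hold with positive probability. The probability space is countable, so no measurability assumption on the questioner is needed.

**Step 1: We color the queries so that small balls contain few colors.**

Fix a scale $\delta>0$. A *dyadic interval* is a set of rounds of the form $[p2^i,(p+1)2^i)$. Its *parent* is the dyadic interval of twice the length that contains it.

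In the last round of each dyadic interval $B$, after the queries are announced, draw an independent shift $\xi_{B,c}\in\{0,1,\dots\}$ for every query $c$ seen so far. The law is $\Pr(\xi_{B,c}\ge p)=2^{-p}$. Define the scores
$$\sigma_{B,c}(z)=\xi_{B,c}-\frac{\|z-c\|}{24\delta}.$$

For a query $z$, let $j(z)$ be the first round containing a query within $6\delta$ of $z$. Let $B$ be the longest dyadic interval that contains $j(z)$ and ends no later than the round of $z$. The *color* of $z$ is $(B,c)$, where the *center* $c$ maximizes $\sigma_{B,c}(z)$.

For a query $a$ and a round $j$, let $\mathcal L(a,j)$ be the list of all pairs $(B,c)$ such that

- the parent of $B$ contains $j$;
- $B$ ends within the episode, no earlier than the round of $a$;
- $\sigma_{B,c}(a)\ge\max_{c'}\sigma_{B,c'}(a)-1$.

For a query $w$, its *anchor* $a$ is the earliest query within $9\delta$ of $w$. Its *pivot* $j$ is the first round containing a query within $3\delta$ of $w$. We claim that
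$$\text{every query }z\text{ within }3\delta\text{ of }w\text{ has its color in }\mathcal L(a,j).\tag{10}$$

Let $(B,c)$ be the color of $z$. We have $j(z)\le j$, and $j$ is no later than the round of $z$. The parent of $B$ contains $j(z)$ and ends after the round of $z$, so it contains $j$. Round $j(z)\in B$ contains a query within $9\delta$ of $w$, which gives the second condition. Finally, $\|z-a\|\le12\delta$, so each score changes by at most $1/2$ between $z$ and $a$. This proves (10).

Next we bound the length of a list. Fix the index of $a$, the round $j$, and an interval $B$ satisfying the first two conditions. Condition on everything drawn before the shifts of $B$. This fixes $a$ and all candidate centers. Let $Z$ be the number of pairs that $B$ contributes, and put
$$\pi(\vartheta)=\sum_c\Pr\big(\sigma_{B,c}(a)\ge\vartheta\big).$$
Then $\pi(\vartheta-1)\le2\pi(\vartheta)$.

Let $p\ge1$ be an integer not exceeding the number of candidates. Take the largest integer $\vartheta$ with $\pi(\vartheta)\ge p/32$, so that $\pi(\vartheta-1)<p/8$. If $Z\ge p$, then either no score reaches $\vartheta$, or at least $p$ scores reach $\vartheta-1$. By independence,
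$$\Pr(Z\ge p)\le e^{-p/32}+\frac{(p/8)^p}{p!}\le2e^{-p/32}.$$
Thus the conditional expectation of $e^{Z/64}$ is at most $C$.

At most $4\ell+2$ intervals contribute to a list, two of each length. Successive conditioning gives $\mathbb E\,e^{|\mathcal L(a,j)|/64}\le C^{4\ell+2}$. We shall use $\ell$ scales, so there are at most $T^6$ lists and $2T^6$ shifts in total. For an integer $s=C\ell\ge250\ell$, the following event therefore has probability at least $3/4$:
$$\text{all lists have at most }s\text{ members, and all shifts are at most }10\ell.\tag{11}$$
All bounds on norms and Lipschitz constants below are stated on this event. In particular, each query is within $(6+240\ell)\delta$ of its center, because a query of round $j(z)$ within $6\delta$ of $z$ is a candidate.

**Step 2: We turn the coloring into an interpolation operator.**

Let $\mathcal Z_z$ be the set of queries in rounds before that of $z$. With $\operatorname{dist}(w,\emptyset)=\infty$, define
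$$\beta_z(w)=\max\big\{0,\ \min\{\delta,\ 2\delta-\|w-z\|,\ 2\operatorname{dist}(w,\mathcal Z_z)-\delta\}\big\}.$$
For a color $\chi$, let $\omega_\chi(w)$ be the maximum of $\beta_z(w)$ over the queries $z$ of color $\chi$. This function is $2$-Lipschitz. If $z$ is the earliest query within $\delta$ of a query $w$, then $\beta_z(w)=\delta$. We may therefore put
$$\alpha_\chi(w)=\omega_\chi(w)\Big/\sum_{\chi'}\omega_{\chi'}(w).$$

Call $\chi$ *active* at $w$ if $\alpha_\chi(w)>0$. By (10) and (11), at most $s$ colors are active at $w$, and their centers lie within $s\delta$ of $w$. It follows that
$$\|\alpha(w)-\alpha(w')\|_1\le\frac2\delta\|\omega(w)-\omega(w')\|_1\le\frac{8s}\delta\|w-w'\|.\tag{12}$$

The last two terms in the definition of $\beta_z$ give the following property.

**(P)** If $w$ is within $\delta/2$ of a query $a$, then every color active at $w$ belongs to a query that lies within $3\delta$ of $a$ and is announced no later than the round of $a$.

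Taking $a=w$ shows that $\alpha(w)$ is known when $w$ must be answered.

For a map $M$ on the queries, define $IM(w)=\sum_\chi\alpha_\chi(w)M(c_\chi)$, where $c_\chi$ is the center of $\chi$. Then
$$\|IM(w)-M(w)\|\le s\delta\operatorname{Lip}M,\qquad\operatorname{Lip}(IM)\le16s^2\operatorname{Lip}M.\tag{13}$$
The first bound is immediate, and it implies the second for pairs at distance at least $\delta$. For closer pairs, write
$$IM(w)-IM(w')=\sum_\chi\big(\alpha_\chi(w)-\alpha_\chi(w')\big)\big(M(c_\chi)-M(w)\big).$$
Every center that contributes is within $2s\delta$ of $w$, so (12) applies.

**Step 3: We combine the scales.**

Set
$$\rho=\lfloor\ell^{1/J}\rfloor+1,\qquad\lambda=1000\rho s^3,\qquad\delta_i=T\lambda^{-Ji}\quad(0\le i\le\ell).$$
Use Steps 1–2 at each of the scales $\delta_1,\dots,\delta_\ell$, obtaining weights $\alpha^i$ and operators $I_i$. The *level* $\nu(i)$ is the largest integer $\nu$ such that $\rho^\nu$ divides $i$. Since $\ell<\rho^J$, we have $\nu(i)\le J-1$. Put
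$$r_i=100\rho s^2\lambda^{\nu(i)}\delta_i\le\frac{\delta_{i-1}}{10s},\qquad\gamma_i(k)=\min\Big\{1,\max\Big\{0,\frac{2b(k)}{\delta_{i-1}}-1\Big\}\Big\}.$$

Reserve $d=CJ\rho s$ coordinates for $\Phi$, and let $P$ be the projection onto them. At each scale, give every pair $\chi=(B,c)$ an independent uniform vector $g_\chi\in\{\pm d^{-1/2}\}^d$, drawn in the last round of $B$. Within a round, the scales are processed in the order $i=1,\dots,\ell$. At each scale the shifts are drawn before the vectors.

We define maps $\Theta_1,\dots,\Theta_\ell$ on the queries, called *pieces*, and maintain a set of *live* pieces, initially empty. At step $i$, remove all live pieces of level less than $\nu(i)$, and let $M_i$ be their sum. Then add the live piece
$$\Theta_i(w)=I_iM_i(w)+r_i\gamma_i(k)\sum_\chi\alpha^i_\chi(w)g_\chi.\tag{14}$$
Let $\Phi_i$ be the sum of the pieces live after step $i$, with $\Phi_0=0$, and put $\Phi=\Phi_\ell$. By induction on $i$, all these values are known in the round of $w$.

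There are always fewer than $\rho$ live pieces of each level, because one of any $\rho$ consecutive multiples of $\rho^\nu$ has a higher level. We claim that
$$\operatorname{Lip}M_i\le2\rho\lambda^{\nu(i)},\qquad\operatorname{Lip}\Theta_i\le\lambda^{\nu(i)+1}.\tag{15}$$
The first bound follows by summing the second over the removed pieces. Then (12) and (13) give
$$\operatorname{Lip}\Theta_i\le32\rho s^2\lambda^{\nu(i)}+r_i\Big(\frac{8s}{\delta_i}+\frac2{\delta_{i-1}}\Big)\le(32\rho s^2+800\rho s^3+1)\lambda^{\nu(i)},$$
which closes the induction.

By (13) and (15), $\|\Phi_i-\Phi_{i-1}\|=\|\Theta_i-M_i\|\le2r_i\le\delta_{i-1}/4$ at every query. Hence
$$\|\Phi(w)-\Phi_i(w)\|\le\delta_i.\tag{16}$$

Moreover, $\Theta_i(w)=0$ whenever $b(k)\le\delta_{i-1}/2$. Indeed, $\gamma_i(k)=0$ in that case. The centers active at $w$ have $b\le\delta_{i-1}/2+s\delta_i\le\delta_{i-1}$, so all earlier pieces vanish at them by induction. Thus only the indices with $\delta_{i-1}<2b(k)$ contribute increments to $\Phi(w)$. We conclude that
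$$\|\Phi(w)\|\le b(k),\qquad\operatorname{Lip}\Phi\le2\rho\lambda^J.\tag{17}$$

**Step 4: We prove (4), and (3) for distances of at least $1$.**

For a scale $i$ and a query $a=(y_a,k_a)$, let $V_i(a)$ be the span of the following vectors:

- $Py_a$ and $M_i(a)$;
- $M_{i'}(c_\chi)$ and $g_\chi$, where $i'<i$ is live after step $i$, and $\chi$ is the scale-$i'$ color of a query within $3\delta_{i'}$ of $a$ announced no later than the round of $a$.

This space is known before scale $i$ is processed in the round of $a$. By (10) and (11), its dimension is at most $2+2J\rho s$. This is the purpose of merging: only $J\rho$ coarser pieces enter the count, although there are $\ell$ scales.

Let $w=(y,k)$ satisfy $b(k)\ge\delta_{i-1}$, and let $a$ be its anchor at scale $i$. For $i'<i$ we have $\|w-a\|\le9\delta_i\le\delta_{i'}/2$. By (P), each piece $i'<i$ that is live after step $i$ satisfies $\Theta_{i'}(w)\in V_i(a)$. Therefore
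$$PY(w)\in r_i\sum_\chi\alpha_\chi^i(w)g_\chi+V_i(a)+\mathrm{err}(w),\tag{18}$$
where
$$\mathrm{err}(w)=P(y-y_a)+\big(I_iM_i(w)-M_i(a)\big)+\big(\Phi(w)-\Phi_i(w)\big).$$
By (13), (15) and (16),
$$\|\mathrm{err}(w)\|\le9\delta_i+2\rho\lambda^{\nu(i)}(s+9)\delta_i+\delta_i\le\frac{r_i}{20s}.\tag{19}$$

Now fix a scale $i$, two rounds $j,j'$, and the indices of two queries $a,a'$, with $a'$ announced no later than $a$. Call a member of $\mathcal L(a,j)\cup\mathcal L(a',j')$ *old* if its interval ends before the round of $a$, and *fresh* otherwise. Every member of $\mathcal L(a,j)$ is fresh. Put
$$V=V_i(a)+V_i(a')+\operatorname{span}\{g_\chi:\chi\text{ old}\}.$$

Condition on everything drawn before scale $i$ is processed in the round of $a$. This fixes $V$. Whether a fresh pair belongs to the two lists is decided before its vector is drawn. Take the vectors of the first $2s$ fresh members in their order of drawing, and pad with independent vectors if there are fewer. Each selected vector is uniform given all earlier draws. Hence these $2s$ vectors are conditionally independent and uniform.

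On (11), there are at most $2s$ fresh members and $\dim V\le9J\rho s$. We apply (F3) whenever this dimension bound holds. There are at most $T^{11}$ choices of indices, and $d=CJ\rho s$ with $C$ large. Thus, with probability at least $1/2$, event (11) holds and every choice satisfies
$$\operatorname{dist}\Big(\sum_{\chi\text{ fresh}}\zeta_\chi g_\chi,\ V\Big)\ge\tfrac12\|\zeta\|\quad\text{for all }\zeta.\tag{20}$$
Fix such an outcome.

Let $\|w-w'\|\ge1$, and put $\sigma=\min\{\|w-w'\|,b(k),b(k')\}\in[1,T]$. Take the least $i\ge1$ with $\delta_{i-1}\le\sigma$. It exists because $\delta_{\ell-1}\le1$, and it satisfies $\delta_i\ge\lambda^{-2J}\sigma$. Use the anchors and pivots of $w,w'$ at scale $i$, naming the two queries so that $a'$ is no later than $a$.

By (10), all colors active at $w$ are fresh members, and all colors active at $w'$ are old or fresh members. No color is active at both, since $\|w-w'\|\ge\delta_{i-1}>2s\delta_i$. Hence the restriction $\zeta$ of $\alpha^i(w)-\alpha^i(w')$ to the fresh members satisfies $\|\zeta\|\ge\|\alpha^i(w)\|\ge1/s$. Now (18)–(20) give
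$$\|Y(w)-Y(w')\|\ge\frac{r_i}{2s}-\frac{r_i}{10s}\ge\delta_i\ge\lambda^{-2J}\sigma.\tag{21}$$
The same argument with $\sigma=b(k)$, $(a',j')=(a,j)$ and $\zeta=\alpha^i(w)$ gives
$$\|Y(w)\|\ge\lambda^{-2J}b(k).\tag{22}$$

**Step 5: We handle distances below $1$.**

Such pairs belong to the same sample. Fix a sample, and let $X_p\subset\mathbb R^n$ be the set of points announced in its first $p$ rounds, with $X_0=\emptyset$. Put $\tau_p(y)=\min\{1,\operatorname{dist}(y,X_{p-1})\}$.

Let $\eta\in\{1/2,1/4,\dots\}$ and $r=128\eta$. The positive definite kernel $\exp(-\|y-y'\|^2/(2r^2))$ represents points by unit vectors in a Hilbert space. Their distances lie between $0.8\min\{1,\|y-y'\|/r\}$ and $\|y-y'\|/r$. Apply (F2) to the vectors representing $X_p$ and to their differences. Then extend by (F1) and project onto the ball of radius $2$. This gives a $(2/r)$-Lipschitz map $H_{p,\eta}:\mathbb R^n\to\mathbb R^{C\ell}$, bounded by $2$ and known in round $p$, with
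$$r\|H_{p,\eta}(y)-H_{p,\eta}(y')\|\ge0.4\min\{r,\|y-y'\|\}\quad\text{for }y,y'\in X_p.\tag{23}$$

Let $\psi_\eta$ equal $\eta$ on $[\eta,4\eta]$, vanish outside $(\eta/2,8\eta)$, and be linear on the two remaining intervals. Define $W_p(y)$ to consist of the scalar $\tau_p(y)$ and four blocks
$$\sum_\eta\psi_\eta(\tau_p(y))H_{p,\eta}(y),$$
one for each residue of $\log\eta$ modulo $4$. Each term is $5$-Lipschitz, and at most one term per block is nonzero at any point. Hence $W_p$ is bounded by $C$ and is $C$-Lipschitz. It vanishes on $X_{p-1}$, so
$$W=1024\,(W_1,\dots,W_Q)$$
is known at each point when that point is announced.

Let $y,y'\in X_Q$ be at distance $\sigma\in(0,1)$. Take the first $p$ such that both lie within $\sigma/32$ of $X_p$. Then $\tau=\max\{\tau_p(y),\tau_p(y')\}\ge\sigma/32$. If the two values differ by at least $\tau/2$, the scalar coordinate of $W_p$ separates the points by at least $\sigma/64$.

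Otherwise, choose $\eta$ with $2\eta\le\tau<4\eta$. Both values then lie in $[\eta,4\eta]$, and $r>\sigma$. Applying (23) to the nearest points of $X_p$ gives
$$r\|H_{p,\eta}(y)-H_{p,\eta}(y')\|\ge0.4\cdot\frac{15\sigma}{16}-\frac{4\sigma}{32}=\frac\sigma4.$$
The corresponding block of $W_p$ thus separates the points by at least $\sigma/512$.

In both cases $\|W(y)-W(y')\|\ge2\sigma$. Projecting (9) onto the coordinates of $W$ gives $\|Y(w)-Y(w')\|\ge\sigma$. Together with (21) and (22), this proves (3) and (4), because $\lambda\le C\ell^4$.

The map $W$ is bounded by $CQ$ and is $CQ$-Lipschitz within a sample. Queries in different samples are at distance at least $1$, so $W$ is $CQ$-Lipschitz on all queries. With (17), this proves (2). Finally, the number of coordinates used is $d+CQ\ell\le C\ell(Q+J\ell^{1/J})$. □
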